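# PCA of Probability Measures below the Embedding Error: A Sharp Threshold for Linearized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

PCA of $n$ probability measures, each observed through $m$ samples, is often performed on the linearized optimal transport (LOT) embeddings of the empirical measures. In dimension $d$ each embedding has an error of about $m^{-1/d}$, and existing guarantees do not cover modes of variation smaller than this error. We show that the same estimator, without smoothing or debiasing, recovers much smaller modes. For smooth measures on the flat torus of any dimension $d\ge2$, the covariance of the empirical transport map equals $\Gamma/m+o(1/m)$ in operator norm, for an explicit operator $\Gamma$, although its trace is about $m^{-2/d}$. Moreover, nearby measures have almost the same bias, so centering removes it. It follows that principal directions of variance $\delta^2$ are recovered once $\delta^2$ exceeds $m^{-1}+n^{-1}m^{-2/d}$, up to logarithms. We prove that this threshold is sharp for the estimator and describe what PCA returns below it. When $n\ge m$, the required number of samples per measure is of order $\delta^{-2}$ in every dimension, instead of $\delta^{-d}$.

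## 1. Introduction

Let $\mu_1,\dots,\mu_n$ be independent copies of a random probability measure $\mu$ in dimension $d$, and let $\hat\mu_i$ be the empirical measure of $m$ independent draws from $\mu_i$. The LOT embedding (Wang et al., 2013) represents a measure $\nu$ by $\Phi(\nu)=T_\nu-\mathrm{Id}$, where $T_\nu$ is the optimal map from a reference measure to $\nu$. PCA diagonalizes the sample covariance $\hat\Sigma$ of the vectors $\Phi(\hat\mu_i)$, as a substitute for $\Sigma=\mathrm{Cov}\,\Phi(\mu)$.

Gachon, Bigot and Cazelles (2026) asked how small $m$ can be taken without damaging the result. They proved
$$\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}\lesssim n^{-1/2}+r_m,\qquad r_m^2=\mathbb E\|\Phi(\hat\mu_i)-\Phi(\mu_i)\|^2 .$$
For LOT with $d\geq3$, the error $r_m$ is of order $m^{-1/d}$ even for smooth densities. Suppose that the measures differ from one another at scale $\delta$, so that the leading eigenvalues of $\Sigma$ are of order $\delta^2$. A bound through $r_m$ is then informative only if $r_m\ll\delta$, that is, $m\gg\delta^{-d}$. Yet in their seven-dimensional cytometry experiment, the PCA plots stabilize with a few hundred points per measure or fewer.

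The quantity $r_m$ measures the total size of the error. PCA is sensitive to two other things: the largest variance of the error in a single direction, and the variation of its mean from one measure to another. We show that both can be far smaller than $r_m$ suggests, and we determine the resulting resolution of LOT-based PCA.

### 1.1. Contributions

We consider smooth, uniformly convex transport potentials on the flat torus, in any dimension $d\ge2$.

(i) We identify the covariance of the empirical embedding in operator norm (Theorem 3.1):
$$m\,\mathrm{Cov}\,\Phi(\hat\mu)\longrightarrow\Gamma_\mu ,$$
where $\Gamma_\mu$ is built from the linearized Monge–Ampère equation. We also show that the bias is Lipschitz in the measure, with constant about $m^{-1/d}$, up to a remainder $o(m^{-1/2})$.

(ii) We deduce the expansion $\hat\Sigma\approx\Sigma+m^{-1}\mathbb E\Gamma_\mu$, with an explicit remainder (Theorem 3.2). Sampling within the measures therefore adds a term of order $1/m$, as it does for a kernel mean embedding.

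(iii) We prove that the principal directions undergo a transition at
$$\delta^2\approx\frac1m+\frac{m^{-2/d}}{n}$$
(Theorem 3.4). Above this level, directions and scores are recovered. Below it, either the empirical directions become orthogonal to the true ones, or $m\hat\Sigma$ converges to an operator that does not depend on the true modes.

(iv) For fixed $n$, two independent subsamples of size $m\ge\delta^{-4}$ recover the Gram matrix of the measures in every dimension (Corollary 3.5).

### 1.2. Related works

Bourarach, Heck and Patilea (2026) found the minimax rates for $\Sigma$ in dimension one. They also separate conditional bias from sampling covariance, and remove the latter by sample splitting. Their analysis uses order statistics. Our question concerns the unmodified estimator in higher dimension, where no formula for the map is available. The transition we obtain is analogous to those of spiked covariance models (Paul, 2007), and its second term reflects the effective rank of the noise (Koltchinskii and Lounici, 2017).

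For one measure, $L^2$ rates for transport maps are due to Hütter and Rigollet (2021) and Manole et al. (2024). Gaussian fluctuations of the unsmoothed empirical map or potential were established for $d\le3$ by Goldman and Huesmann (2022) and by González-Sanz, Mordant and Sheng (2026); see also Kono (2026). These results test the map against fixed or regular vector fields. PCA requires a bound that is uniform over the unit ball of $L^2$, including fields that oscillate at or below the distance between sample points.

Several ideas in our proofs come from earlier work. The linearization by duality follows Caracciolo et al. (2014), Goldman, Huesmann and Otto (2021) and González-Sanz et al. (2026). Derivatives of Laguerre cells are standard (Kitagawa, Mérigot and Thibert, 2019; de Gournay, Kahn and Lebrat, 2019). Linearizing through a variance inequality follows del Barrio and Loubes (2019). Our regularity estimates are in the spirit of Avellaneda and Lin (1987), and Lemma A.3 adapts the averaging idea of Wegner (1981).

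### 1.3. Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\mathcal H=L^2(\mathbb T^d;\mathbb R^d)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Objects on $\mathbb T^d$ are identified with periodic objects on $\mathbb R^d$. An integral without a domain is taken over one period. For $z_1,\dots,z_n\in\mathcal H$ with mean $\bar z$, we set
$$\mathrm{Cov}_n(z)=\frac1n\sum_i(z_i-\bar z)\otimes(z_i-\bar z).$$

Constants $C$, and those hidden in $\lesssim$, depend only on $d$ and on the number $\Lambda$ below. We assume that $n\ge2$ and that $m$ exceeds such a constant. The letter $L$ denotes a quantity $C(\log m)^C$ that may change from line to line. Finally,
$$h=m^{-1/d},\qquad \gamma=\frac1{5d(d+4)} .$$

## 2. Background

### 2.1. The LOT embedding

The reference $\rho$ is the uniform measure on $\mathbb T^d$. For every probability measure $\nu$, there is a convex function $\varphi_\nu$, unique up to a constant, such that $\varphi_\nu-|x|^2/2$ is periodic and $T_\nu=\nabla\varphi_\nu$ pushes $\rho$ to $\nu$. This is the optimal map for the squared distance, and $|T_\nu-\mathrm{Id}|\le\sqrt d/2$ (Cordero-Erausquin, 1999). We set $\Phi(\nu)=T_\nu-\mathrm{Id}\in\mathcal H$.

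Fix $\Lambda\ge1$. Let $\mathcal F$ be the class of measures whose potential $\varphi$ is $C^4$ and satisfies
$$\Lambda^{-1}I\preceq D^2\varphi\preceq\Lambda I,\qquad \|D^3\varphi\|_\infty\le\Lambda,\qquad\|D^4\varphi\|_\infty\le\Lambda .$$
These conditions are convex in $\varphi$. They hold, for a suitable $\Lambda$, for densities that are bounded below and bounded in $C^{2,\alpha}$ (Manole et al., 2024).

**Assumption 2.1.** There are $\mu_0\in\mathcal F$ and $\delta\ge0$ such that, almost surely, $\mu\in\mathcal F$ and $\|D^2\varphi_\mu-D^2\varphi_{\mu_0}\|_\infty\le\delta$.

The number $\delta$ measures the spread of the population, and $\|\Phi(\mu)-\Phi(\mu_0)\|\lesssim\delta$. We write
$$\phi_i=\Phi(\mu_i),\qquad\hat\phi_i=\Phi(\hat\mu_i),\qquad\Sigma^n=\mathrm{Cov}_n(\phi),\qquad\hat\Sigma=\mathrm{Cov}_n(\hat\phi).$$
The data are thus centered at their sample mean, as is usual in PCA.

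### 2.2. The linearized problem

For $\mu\in\mathcal F$, let $M=(D^2\varphi_\mu)^{-1}$ and $\mathcal L=-\mathrm{div}(M\nabla\,\cdot)$. For $\xi\in\mathcal H$, let $H_\xi\in W^{1,2}(\mathbb T^d)$ be the mean-zero solution of
$$\int M\nabla H_\xi\cdot\nabla g=\int\xi\cdot\nabla g\qquad\text{for all }g\in W^{1,2}(\mathbb T^d).\tag{1}$$
Then $\|H_\xi\|_{W^{1,2}}\lesssim\|\xi\|$. We define a bounded positive operator $\Gamma_\mu$ on $\mathcal H$ by
$$\langle\Gamma_\mu\xi,\xi\rangle=\int H_\xi^2 .$$

We use the orthonormal basis $e_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$, $k\in\mathbb Z^d$, of $L^2(\mathbb T^d)$. When $\mu=\rho$, the nonzero eigenvalues of $\Gamma_\mu$ are $(2\pi|k|)^{-2}$, with eigenvectors $\nabla e_k$.

## 3. Theoretical results

### 3.1. Noise and bias of one embedding

Fix $\mu\in\mathcal F$ and write its sample as $T_\mu(U_1),\dots,T_\mu(U_m)$, with $U_j$ independent and uniform. Let
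$$C_\mu=\mathrm{Cov}\,\Phi(\hat\mu),\qquad b_\mu=\mathbb E\Phi(\hat\mu)-\Phi(\mu).$$

**Theorem 3.1.** *Let $\mu,\mu'\in\mathcal F$.*

*(i) For every $\xi\in\mathcal H$,*
$$\mathrm{Var}\Big(\langle\Phi(\hat\mu),\xi\rangle-\frac1m\sum_{j=1}^mH_\xi(U_j)\Big)\lesssim m^{-1-2\gamma}\|\xi\|^2 .$$
*In particular, $\|mC_\mu-\Gamma_\mu\|_{\rm op}\lesssim m^{-\gamma}$.*

*(ii) $h^2/L\le\mathrm{Tr}\,C_\mu\le Lh^2$.*

*(iii) $\|b_\mu-b_{\mu'}\|\le L\big(h\,\|D^2\varphi_\mu-D^2\varphi_{\mu'}\|_\infty+\sqrt{h/m}\big)$.*

The noise therefore has total variance about $m^{-2/d}$, but no direction carries more than $C/m$ of it.

*Sketch of proof.* The proof is in Appendix A. The empirical map is constant on the cells of a Laguerre diagram. When the sample points move, the velocity of the facets solves a least-squares problem, so any trial velocity bounds it. This controls derivatives of $\langle\Phi(\hat\mu),\xi\rangle$ by the $L^2$ norm of $\xi$ on the facets.

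The main step is to replace that norm by $\|\xi\|$. Translating all the $U_j$ preserves their law, and we prove that it translates nearly every facet at nearly the same speed. Hence the facets cannot favor particular locations. A Fourier decomposition in $(U_1,\dots,U_m)$ then gives (i). Parts (ii) and (iii) follow by moving the points along gradient fields.

### 3.2. Empirical covariance and PCA excess risk

Let
$$s^2=\delta^2+\frac1m,\qquad\omega^2=(\log nm)^{C}\,\frac{m^{-2/d}}n,$$
where $C$ is sufficiently large.

**Theorem 3.2.** *Under Assumption 2.1,*
$$\mathbb E\Big\|\hat\Sigma-\Sigma^n-\frac1m\mathbb E\Gamma_\mu\Big\|_{\rm op}\lesssim m^{-\gamma}s^2+s\,\omega+\omega^2 .$$
*The same bound holds with $\Sigma$ in place of $\Sigma^n$, after adding $\delta^2n^{-1/2}$.*

*Sketch of proof.* By Theorem 3.1(iii), centering removes the bias up to $m^{-\gamma}s$. The remaining errors are independent and centered, and parts (i) and (ii) control their sample covariance. See Appendix B.

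Let $P_{\le q}$ and $\hat P_{\le q}$ project onto $q$ leading eigenvectors of $\Sigma$ and $\hat\Sigma$. The excess reconstruction risk is $\mathcal E_q^{\rm PCA}=\mathbb E\langle\Sigma,P_{\le q}-\hat P_{\le q}\rangle_{\rm HS}$.

**Corollary 3.3.** *Under Assumption 2.1,*
$$\mathcal E_q^{\rm PCA}\lesssim q\Big(\delta^2(n^{-1/2}+m^{-\gamma})+\frac1m+\delta\omega+\omega^2\Big).$$

### 3.3. Implications of the main theorems

#### 3.3.1. The recovery threshold

Fix $\mu_0\in\mathcal F$ and the law of a random periodic function $\psi$ with $\|\psi\|_{C^4}\le1$. Consider the populations
$$\varphi_\mu=\varphi_{\mu_0}+\delta\psi .$$
They satisfy Assumption 2.1 for small $\delta$, after doubling $\Lambda$. Here $\Sigma=\delta^2S$ with $S=\mathrm{Cov}(\nabla\psi)$. We suppose that $\lambda_q(S)>\lambda_{q+1}(S)$ for a fixed $q$.

**Theorem 3.4.** *Fix $\alpha,\beta,t>0$. Let $m\to\infty$ with $\delta^2=tm^{-\alpha}$ and $n=\lceil m^\beta\rceil$. The following limits hold in probability.*

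*(i) If $\alpha<\min\{1,\beta+2/d\}$, then $\|\hat P_{\le q}-P_{\le q}\|_{\rm HS}\to0$. The scores are also recovered:*
$$\frac1{n\delta^2}\sum_{i=1}^n\big\|\hat P_{\le q}(\hat\phi_i-\bar{\hat\phi})-P_{\le q}(\phi_i-\bar\phi)\big\|^2\to0 .$$

*(ii) If $\beta+2/d<1$ and $\alpha>\beta+2/d$, then $\langle\hat P_{\le q},P_{\le q}\rangle_{\rm HS}\to0$.*

*(iii) If $\beta+2/d>1$, then in operator norm*
$$m\hat\Sigma\to\begin{cases}tS+\Gamma_{\mu_0},&\alpha=1,\\ \Gamma_{\mu_0},&\alpha>1.\end{cases}$$

The proof is in Appendix C. The critical exponent is thus $\min\{1,\beta+2/d\}$. It equals $1$ in every dimension once $n\ge m$.

The two failures are different. In case (ii), the estimated subspace is asymptotically orthogonal to the true one. In case (iii) with $\alpha>1$, the leading eigenspaces are stable under resampling, but they describe the sampling noise rather than the population. For $\mu_0=\rho$ they are the lowest Fourier modes. Stability of principal directions across subsamples is therefore not, by itself, evidence that they are correct.

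#### 3.3.2. Choice of $m$ for a fixed $n$

The PCA plot of $n$ given measures is determined by the Gram matrix $G_{ik}=\langle\phi_i-\bar\phi,\phi_k-\bar\phi\rangle$. Let $\hat\phi_i'$ be computed from a second, independent sample of size $m$ from $\mu_i$, and set
$$\hat G_{ik}=\langle\hat\phi_i-\bar{\hat\phi},\ \hat\phi'_k-\bar{\hat\phi}'\rangle .$$

**Corollary 3.5.** *Under Assumption 2.1, for all $i,k\le n$,*
$$\mathbb E|\hat G_{ik}-G_{ik}|\lesssim m^{-\gamma}\delta^2+\frac{\delta+Lh}{\sqrt m}.$$
*This is $o(\delta^2)$ when $m\to\infty$ with $m\ge\delta^{-4}$.*

## 4. Conclusion

For smooth measures on the torus, LOT-based PCA resolves modes of variation far below the error of a single embedding. Its resolution is $m^{-1}+n^{-1}m^{-2/d}$ up to logarithms, so the dimension enters the threshold only through a term that is divided by $n$.

The threshold is sharp for this estimator; it is not a minimax statement. The constants and the remainder exponent $\gamma$ depend on $d$ and have not been optimized. Domains with boundary and sampled reference measures are not covered.

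## Appendix A. Proof of Theorem 3.1

We state four lemmas, deduce the theorem, and then prove the lemmas.

### A.1. Setting and lemmas

Write $\varphi=\varphi_\mu$, $T=T_\mu$ and $\hat T=T_{\hat\mu}$. Let $\mathcal U=\{U_1,\dots,U_m\}+\mathbb Z^d$, and put $y_u=T(u)$ for $u\in\mathcal U$. The potential of $\hat\mu$ is
$$\hat\varphi=\max_{u\in\mathcal U}l_u,\qquad l_u(x)=x\cdot y_u-\tfrac12|y_u|^2+c_u,$$
for some periodic weights $c_u$. The cell $V_u=\{\hat\varphi=l_u\}$ is a convex polytope of volume $1/m$, and $\hat T=y_u$ on it.

The facet between $V_u$ and $V_{u'}$ has unit normal $\theta=(y_{u'}-y_u)/|y_{u'}-y_u|$. The measure $\sigma=\Delta\hat\varphi$ is carried by the facets, with surface density $|y_{u'}-y_u|$. We have $D\hat T=(\theta\otimes\theta)\sigma$ and $\sigma(\mathbb T^d)=d$.

Let $r_j$ be the distance from $U_j$ to the nearest other point of $\mathcal U$. Fix a smooth even probability density $\chi$ supported in the unit ball, and let $\chi_r=r^{-d}\chi(\cdot/r)$, periodized when needed.

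**Lemma A.1.** *There is a random radius $\ell=\kappa h$, depending only on $U=(U_1,\dots,U_m)$, such that $h\le\ell\lesssim1$ and $\|\hat T-T\|_\infty\le\ell/\Lambda$ for all $\mu\in\mathcal F$. For every $p$, there is $C_p$ with $\mathbb P(\kappa>C_p\log^2m)\le C_pm^{-p}$.*

It follows that
$$V_u\subset B(u,\ell),\qquad\mathrm{area}(\partial V_u)\lesssim\ell^{d-1},\qquad r_j\le2\ell,\qquad\sigma(B(x,r))\lesssim r^d\ \ (r\ge\ell).\tag{2}$$
For the last bound, test $\sigma=\Delta\varphi+\mathrm{div}(\hat T-T)$ against a cutoff function.

For a continuous periodic field $\xi$, put
$$F_\xi(U)=\langle\Phi(\hat\mu),\xi\rangle,\qquad\|\xi\|_\sigma^2=\|\xi\|^2+\int|\xi|^2d\sigma .$$

**Lemma A.2.** *(a) If the atoms move with velocities $\dot y_u=\nabla w(u)$, where $w\in C^2(\mathbb T^d)$, then*
$$|\dot F_\xi-\langle\nabla w,\xi\rangle|\lesssim\ell\,\|D^2w\|_\infty\|\xi\|_\sigma .$$

*(b) The function $F_\xi$ belongs to $W^{1,2}((\mathbb T^d)^m)$, and $\sum_jr_j|\nabla_jF_\xi|^2\lesssim\ell^{d+1}\|\xi\|_\sigma^2$.*

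**Lemma A.3.** *For $\xi\in\mathcal H$ and $\tilde\xi=\xi*\chi_{1/m}$, we have $\mathbb E[\kappa^{d+1}\|\tilde\xi\|_\sigma^2]\le L\|\xi\|^2$.*

Define
$$D_w=\sum_j(M\nabla w)(U_j)\cdot\nabla_j .$$
Moving each $U_j$ with velocity $M\nabla w$ moves the atoms as in Lemma A.2(a). For $k\ne0$, let $w_k$ be the mean-zero solution of $\mathcal Lw_k=e_k$. Schauder estimates give $\|w_k\|_{C^2}\lesssim|k|$.

For a function $F$ of $U$, let $F_{\mathbf k}$ be its coefficient on $\prod_je_{k_j}(U_j)$, and set
$$\mathcal N(F)=\sum_{\mathbf k}\Big(\sum_j|k_j|^{1/2}\Big)F_{\mathbf k}^2 .$$

**Lemma A.4.** *Let $F\in W^{1,2}((\mathbb T^d)^m)$ be symmetric.*

*(a) $\mathcal N(F)\lesssim h^{-1}\,\mathbb E\sum_jr_j|\nabla_jF|^2$.*

*(b) For every $K\ge1$,*
$$\mathrm{Var}\,F\lesssim\Big(K^{-1/2}+\frac{K^{d+4}}m\Big)\mathcal N(F)+\frac1m\sum_{0<|k|\le K}\mathbb E(D_{w_k}F)^2 .$$

### A.2. Conclusion of the proof of Theorem 3.1

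We first control the mollification. The field $Z=\hat T-T$ is bounded by $\ell$ and has total variation at most $C$. Hence
$$\|Z-Z*\chi_{1/m}\|^2\le2\ell\,\|Z-Z*\chi_{1/m}\|_{L^1}\lesssim\ell/m.\tag{3}$$
Next, if $g$ has mean zero and $\mathcal Lw=g$, then $\int H_\xi g=\langle\xi,\nabla w\rangle$ and $\|w\|_{W^{2,2}}\lesssim\|g\|_{L^2}$. Moving the mollifier onto $\nabla w$ gives
$$\|H_\xi-H_{\tilde\xi}\|_{L^2}\lesssim\|\xi\|/m.\tag{4}$$

**Part (i).** Let $\|\xi\|=1$ and $F=F_{\tilde\xi}-m^{-1}\sum_jH_{\tilde\xi}(U_j)$. Lemmas A.4(a), A.2(b) and A.3 give
$$\mathcal N(F_{\tilde\xi})\le Lh^d=L/m .$$
The linear term contributes at most $C\|H_{\tilde\xi}\|^2_{W^{1,2}}/m$. Thus $\mathcal N(F)\le L/m$.

Write
$$D_wF=\big[D_wF_{\tilde\xi}-\langle\nabla w,\tilde\xi\rangle\big]+\Big[\langle\nabla w,\tilde\xi\rangle-\frac1m\sum_j(M\nabla w\cdot\nabla H_{\tilde\xi})(U_j)\Big].$$
By Lemmas A.2(a) and A.3, the first bracket has second moment at most $Lh^2\|D^2w\|_\infty^2$. By (1), the second is centered, with variance at most $C\|\nabla w\|_\infty^2/m$. Since $1/m\le h^2$, Lemma A.4(b) yields
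$$m\,\mathrm{Var}\,F\le L\big(K^{-1/2}+K^{d+4}/m+K^{d+2}h^2\big).$$
For $K=h^{-1/(d+4)}$, the right side is at most $Lh^{1/(2d+8)}\lesssim m^{-2\gamma}$.

By (3) and (4), replacing $\tilde\xi$ by $\xi$ changes $F$ by a variable of variance at most $Lh/m$. This proves the variance bound. Comparing standard deviations gives $|\langle(mC_\mu-\Gamma_\mu)\xi,\xi\rangle|\lesssim m^{-\gamma}$ for every unit $\xi$, which is the operator bound.

**Part (ii).** The upper bound is $\mathrm{Tr}\,C_\mu\le\mathbb E\ell^2\le Lh^2$.

For the lower bound, take $w=e_k$ and $\xi=\nabla e_k$. Then $\|\xi\|_\sigma\lesssim|k|$, and Lemma A.2(a) gives
$$\mathbb ED_wF_\xi\ge4\pi^2|k|^2-Lh|k|^3\ge|k|^2\qquad\text{for }0<|k|\le(Lh)^{-1}.$$
Integration by parts gives
$$\mathbb ED_wF_\xi=\mathrm{Cov}\Big(F_\xi,\sum_j\mathcal Lw(U_j)\Big)\lesssim|k|^2\sqrt{m\,\mathrm{Var}\,F_\xi}.$$
So $\mathrm{Var}\,F_\xi\gtrsim1/m$ for these $k$. The fields $\nabla e_k/(2\pi|k|)$ are orthonormal, and therefore
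$$\mathrm{Tr}\,C_\mu\gtrsim\frac1m\sum_{0<|k|\le(Lh)^{-1}}|k|^{-2}\ge h^2/L .$$

**Part (iii).** Let $w=\varphi_{\mu'}-\varphi_\mu$. The potentials $\varphi_\mu+tw$, $0\le t\le1$, define measures in $\mathcal F$. Sample all of them with the same $U$. Their atoms move with velocity $\nabla w(u)$, so Lemmas A.2(a) and A.3 give, for each $t$,
$$\mathbb E\Big|\frac d{dt}\langle\hat T_t-T_t,\tilde\xi\rangle\Big|\le Lh\|D^2w\|_\infty\|\xi\| .$$
Integrate in $t$, apply (3) at both endpoints, and take the supremum over unit $\xi$. ∎

### A.3. Proof of Lemma A.1

We begin with a standard estimate for the linearized problem.

**Lemma A.5.** *Let $|v|=1$, $R\le1/100$ and $\xi=v\chi_R(\cdot-x_0)$. Put $\varrho(x)=R+\mathrm{dist}_{\mathbb T^d}(x,x_0)$ and $\tilde H=H_\xi\circ T^{-1}$. Then $(\nabla\tilde H)\circ T=M\nabla H_\xi$, and*
$$|\nabla\tilde H|\circ T\lesssim\varrho^{-d},\qquad|D^2\tilde H|\circ T\lesssim\varrho^{-d-1}.$$

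*Proof.* By the chain rule, it suffices to prove the bounds for $H_\xi$. We have $\|\nabla H_\xi\|\lesssim R^{-d/2}$. Interior Schauder estimates on balls of radius $R$ then give $|\nabla H_\xi|+R|D^2H_\xi|\lesssim R^{-d}$ everywhere.

Now suppose $r=\mathrm{dist}(x,x_0)\ge4R$, and let $g\in\mathcal H$ be supported in $B(x,r/4)$. Then $\mathcal LH_g=0$ in $B(x_0,3r/4)$. By the symmetry of (1) and interior estimates,
$$|\langle\nabla H_\xi,g\rangle|=|\langle\xi,\nabla H_g\rangle|\le\sup_{B(x_0,R)}|\nabla H_g|\lesssim r^{-d/2}\|g\| .$$
Hence $\|\nabla H_\xi\|_{L^2(B(x,r/4))}\lesssim r^{-d/2}$. Since $\mathcal LH_\xi=0$ in that ball, interior estimates conclude the proof. ∎

We use two published results.

- For every $p$, the empirical measure $\hat\rho$ of $U$ satisfies $W_\infty(\rho,\hat\rho)\le C_ph\log m$ with probability at least $1-C_pm^{-p}$ (García Trillos and Slepčev, 2015, Theorem 1.1, applied to the cube).
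- A convex function on $\mathbb R^d$ whose Monge–Ampère measure is a positive multiple of Lebesgue measure is a quadratic polynomial. This is the Jörgens–Calabi–Pogorelov theorem; see Caffarelli and Li (2003, Theorem 1.1) for weak solutions.

Since $W_\infty(\mu,\hat\mu)\le\Lambda W_\infty(\rho,\hat\rho)$, Lemma A.1 follows from a deterministic claim: for $\mu\in\mathcal F$ and any $\nu$,
$$E:=\|T_\nu-T_\mu\|_\infty\lesssim\tau\log(2+1/\tau),\qquad\tau=W_\infty(\mu,\nu).\tag{5}$$

Suppose that $E/(\tau\log(2+1/\tau))\to\infty$ along a sequence of pairs $(\mu,\nu)$. As $E$ is bounded, $\tau\to0$. Along a subsequence, the normalized potentials of $\mu$ and $\nu$ converge locally uniformly. By uniqueness they have the same limit, which is $C^1$. Convexity then implies $E\to0$.

*Step 1: blow-up.* Choose $x_0$ at which a subgradient of $\varphi_\nu$ lies at distance $E$ from $T(x_0)$. Set
$$f(z)=E^{-2}\big[\varphi_\nu(x_0+Ez)-\varphi_\nu(x_0)-E\,T(x_0)\cdot z\big].$$
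Along a subsequence, $D^2\varphi(x_0)\to Q$ and $f\to f_\infty$ locally uniformly, with $|\nabla f_\infty(z)-Qz|\le1$.

The maps $\nabla f$ and $z\mapsto E^{-1}(T(x_0+Ez)-T(x_0))$ push Lebesgue measure to rescalings of $\nu$ and $\mu$. These can be coupled at distance $\tau/E\to0$. Both maps have modulus at least $|z|/\Lambda-1$, so we may pass to the limit against compactly supported test functions. Thus $\nabla f_\infty$ pushes Lebesgue measure to $(\det Q)^{-1}$ times Lebesgue measure.

Almost every vector is a subgradient of $f_\infty$ at no more than one point. Consequently $|\partial f_\infty(O)|=\det Q\,|O|$ for compact sets $O$. So $f_\infty$ is quadratic, and $\nabla f_\infty(z)=Qz+v$. The subdifferentials of $f$ converge locally uniformly to this map. Hence $|v|=1$ and
$$E^{-1}(T_\nu-T)(x_0+E\,\cdot)\to v\quad\text{locally uniformly}.\tag{6}$$

*Step 2: duality.* Fix $K\ge2\Lambda$ and apply Lemma A.5 with $R=KE$. By (6), $\langle T_\nu-T,\xi\rangle=(1+o(1))E$. On the other hand, $T_\nu-T$ is the gradient of a periodic function. So (1) and Taylor's formula give
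$$\langle T_\nu-T,\xi\rangle=\int\nabla\tilde H(T)\cdot(T_\nu-T)=\int\tilde H\,d(\nu-\mu)+O\Big(E^2\int\varrho^{-d-1}\Big).$$
Using a $W_\infty$ coupling, the first term on the right is at most $C\tau\int\varrho^{-d}\lesssim\tau\log(1/R)=o(E)$. The second is at most $CE/K$. For large $K$ this is a contradiction, which proves (5). ∎

### A.4. Proof of Lemma A.2

Each cell has nonempty interior and is cut out by finitely many half-spaces depending smoothly on $(y,c)$. A facet comes from only one of them: if three functions $l_u$ agreed on a hyperplane, the middle one would have a cell of volume zero. Integrals of continuous functions over the cells are therefore $C^1$ in $(y,c)$, with derivatives given by the normal velocities of the facets.

The Jacobian of the volumes with respect to $c$ is the Laplacian of a connected weighted graph. By the implicit function theorem, the weights, taken modulo constants, are $C^1$ functions of the atoms as long as these are distinct.

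For a periodic function $f=\sum_uf_u\mathbf 1_{V_u}$ with affine pieces, define on the facets
$$Jf=\frac{f_{u'}-f_u}{|y_{u'}-y_u|}\,\theta .$$
This does not depend on the orientation of the facet. Let $\mathcal A$ be the space of periodic functions that are constant on each cell. For $A\in\mathcal A$, the distributional gradient is $DA=JA\,\sigma$.

Let the atoms move with periodic velocities $\dot y_u$, and put $\dot\varphi=\sum_u\dot l_u\mathbf 1_{V_u}$. This function is periodic and has slope $\dot y_u$ on $V_u$. Differentiating $l_u=l_{u'}$ shows that the facets move with normal velocity $-J\dot\varphi$. Hence
$$\dot F_\xi=\sum_{j}\int_{V_{U_j}}\dot y_{U_j}\cdot\xi\,dx+\int\xi\cdot J\dot\varphi\,d\sigma.\tag{7}$$
Conservation of the cell volumes reads
$$\int J\dot\varphi\cdot JA\,d\sigma=0\qquad\text{for all }A\in\mathcal A.\tag{8}$$
If $f$ is any periodic piecewise affine function with slopes $\dot y_u$, then $\dot\varphi-f\in\mathcal A$. By (8),
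$$\|J\dot\varphi\|_{L^2(\sigma)}^2+\|J(\dot\varphi-f)\|^2_{L^2(\sigma)}=\|Jf\|_{L^2(\sigma)}^2.\tag{9}$$

**Part (a).** Take $f_u(x)=w(u)+\nabla w(u)\cdot(x-u)$. Its derivative with respect to $u$ is $D^2w(u)(x-u)$. On a facet, (2) therefore gives $|f_{u'}-f_u|\lesssim\ell\|D^2w\|_\infty|u'-u|$. Thus
$$|Jf|\lesssim\ell\,\|D^2w\|_\infty.\tag{10}$$
Also $|\nabla w(u)-\nabla w(x)|\lesssim\ell\|D^2w\|_\infty$ on $V_u$. Insert these bounds in (7), using (9) and $\sigma(\mathbb T^d)=d$.

**Part (b).** Move the $U_j$ with arbitrary velocities $\dot U_j$, and take $f_u(x)=\dot y_u\cdot(x-u)$. By (2),
$$\|Jf\|_{L^2(\sigma)}^2\lesssim\ell^{d+1}\sum_j|\dot U_j|^2/r_j .$$
Since $1/m\le2\ell^{d+1}/r_j$, equations (7) and (9) give
$$\Big|\sum_j\nabla_jF_\xi\cdot\dot U_j\Big|^2\lesssim\ell^{d+1}\|\xi\|_\sigma^2\sum_j|\dot U_j|^2/r_j .$$
Choosing $\dot U_j=r_j\nabla_jF_\xi$ proves the inequality.

Finally, $F_\xi$ is bounded and is $C^1$ outside the set where two points coincide. Almost every coordinate line avoids that set, and $1/r_j$ is integrable because $d\ge2$. Hence $F_\xi\in W^{1,2}$. ∎

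### A.5. Proof of Lemma A.3

The bound (9) controls the facet velocities on average. We need a bound on each facet.

**Lemma A.6.** *In the situation of Lemma A.2(a), with $\|D^2w\|_\infty\le1$, every facet satisfies*
$$|y_{u'}-y_u|\,|J\dot\varphi|\lesssim\kappa^Ch^2\log m .$$

*Proof.* Write $\dot\varphi=f+A$, with $f$ as in (10) and $A\in\mathcal A$. The jumps of $f$ are $O(\ell^2)$, so it remains to bound those of $A$. For $r\ge\ell$, let
$$N(r)^2=\sup_x\ r^{-d}\int_{B(x,r)}|JA|^2d\sigma .$$
For $r\le r'$ we have $N(r)\le(r'/r)^{d/2}N(r')$, and $N(r')\lesssim N(r)$ by covering. By (2), $|DA|(B(x,r))\lesssim r^dN(r)$. By (9) and (10), $N(r)\lesssim\ell$ when $r\ge1/100$.

Let $2\ell\le R\le r\le1/100$ and fix $x_0$. Below, $B_t=B(x_0,t)$.

*Step 1: the scale of the cells.* Let $\Omega(z)$ be the oscillation of $A$ on $B(z,2\ell)$. Every cell meeting this ball lies in $B(z,4\ell)$ and has volume $1/m$. The Poincaré inequality for functions of bounded variation therefore gives
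$$\Omega(z)\lesssim m\ell\,|DA|(B(z,4\ell))\lesssim\kappa^d\ell\,\Big(\ell^{-d}\int_{B(z,4\ell)}|JA|^2d\sigma\Big)^{1/2}.\tag{11}$$
It follows that $\|\Omega\|_{L^2(B_{6r})}\lesssim\kappa^d\ell\,r^{d/2}N(r)$. Splitting a translation of length at most $R$ into steps of length at most $\ell$, we obtain
$$\|A-A*\chi_R\|_{L^2(B_{5r})}\lesssim\kappa^dR\,r^{d/2}N(r).\tag{12}$$

*Step 2: the averaged gradient.* Take $\xi$ and $\tilde H$ from Lemma A.5, and define $A'\in\mathcal A$ by $A'_u=\tilde H(y_u)$. On the facets,
$$JA'=(\theta\cdot M\nabla H_\xi)\,\theta+O(\ell\varrho^{-d-1}),\qquad|JA'|\lesssim\varrho^{-d}.$$
The field $\xi-M\nabla H_\xi$ is continuous and divergence free. Hence
$$v\cdot\nabla(A*\chi_R)(x_0)=\int M\nabla H_\xi\cdot JA\,d\sigma=\int JA'\cdot JA\,d\sigma+O\Big(\ell\int\varrho^{-d-1}d|DA|\Big).$$
By (8), $\int JA'\cdot JA\,d\sigma=-\int JA'\cdot Jf\,d\sigma$, which is $O(\ell\int\varrho^{-d}d\sigma)$. Covering the torus by balls of radius $R$ yields
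$$\|\nabla(A*\chi_R)\|_\infty\lesssim\ell\log m+\frac\ell RN(R).\tag{13}$$

*Step 3: a Caccioppoli inequality.* Let $a=A-(A*\chi_R)(x_0)$, and let $a^*(x)$ be the supremum of $|a|$ on $B(x,\ell)$. Let $0\le\zeta\le1$ be a periodized cutoff, equal to $1$ on $B_{2r}$ and supported in $B_{3r}$, with $|\nabla\zeta|\lesssim1/r$. Define elements of $\mathcal A$ by $Y_u=\zeta(u)a_u$ and $A''_u=\zeta(u)^2a_u$. Then
$$(Y_{u'}-Y_u)^2=(A_{u'}-A_u)(A''_{u'}-A''_u)+a_ua_{u'}\big(\zeta(u')-\zeta(u)\big)^2 .$$
Moreover $|JA''|\le|JY|+Ca^*/r$, and $JY$ and $JA''$ are supported in $B_{4r}$. Divide the identity by $|y_{u'}-y_u|^2$ and integrate against $\sigma$. Using (8) with $A''$, then (10) and Young's inequality, we get
$$\int_{B_r}|JA|^2d\sigma\le\int|JY|^2d\sigma\lesssim\ell^2r^d+r^{-2}\int_{B_{4r}}(a^*)^2d\sigma .$$

For $z\in B(x,\ell)$ we have $a^*(x)\le|a(z)|+\Omega(z)$. Averaging over $z$ and using (2) gives
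$$\int_{B_{4r}}(a^*)^2d\sigma\lesssim\int_{B_{5r}}(a^2+\Omega^2)\,dz .$$
On $B_{5r}$, we also have $|a|\le|A-A*\chi_R|+5r\|\nabla(A*\chi_R)\|_\infty$. Combining these bounds with (11)–(13), and taking the supremum over $x_0$, we find a constant $C_1\ge1$ such that
$$N(r)\le C_1\ell\log m+C_1\Big[\frac\ell R\Big(\frac rR\Big)^{d/2}+\kappa^d\frac Rr\Big]N(r).$$

*Step 4: choice of scales.* Choose $r/R=4C_1\kappa^d$ and $R/\ell=4C_1(r/R)^{d/2}$. If $r\le1/100$, the last term is absorbed and $N(r)\lesssim\ell\log m$. If $r>1/100$, this bound was noted at the start. Since $r/\ell\lesssim\kappa^C$, inequality (11) gives
$$\Omega\lesssim\kappa^d\ell\,(r/\ell)^{d/2}N(r)\lesssim\kappa^Ch^2\log m .\qquad∎$$

We now prove Lemma A.3. Fix $x_0$ and put $g=\chi_{1/m}(\cdot-x_0)$. We claim that
$$\mathbb E\int g\,d\sigma\le L.\tag{14}$$

Translate all the $U_j$ along a coordinate vector $v$. The atoms move with velocity
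$$D^2\varphi(u)v=v+\nabla w(u),\qquad w=\partial_v\varphi-v\cdot x .$$
Here $w$ is periodic and $\|D^2w\|_\infty\lesssim1$. The response of the diagram is linear in the velocities, and the constant velocity $v$ simply translates it. Let $\dot\varphi_v$ be the response to the velocities $\nabla w(u)$. Formula (7), with $\xi=gv$, gives
$$\dot F_\xi\le\Lambda-\int g\,(v\cdot\theta)^2d\sigma+\int g\,|J\dot\varphi_v|\,d\sigma .$$
The law of $U$ is translation invariant and $F_\xi\in W^{1,2}$, so $\mathbb E\dot F_\xi=0$. Summing over the $d$ coordinate vectors gives
$$\mathbb E\int g\,d\sigma\le d\Lambda+\sum_v\mathbb E\int g\,|J\dot\varphi_v|\,d\sigma.\tag{15}$$

By (9) and (10), each integral on the right is at most $C\|g\|_\infty\lesssim m^d$. By Lemma A.1, the event $\kappa>C\log^2m$ thus contributes $O(1)$ when $C$ is large.

Outside this event, Lemma A.6 gives $|J\dot\varphi_v|\le1/(2d)$, except on facets with $|u-u'|\le Lh^2$. If such an exceptional facet meets the support of $g$, then $u$ lies within $Lh$ of $x_0$. The expected number of these pairs is at most
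$$Cm^2(Lh)^d(Lh^2)^d\le L/m .$$
The surface integral of $g$ over a facet is $O(m)$. By Lemma A.6, each exceptional facet therefore contributes at most $Lh^2m$. Hence (15) becomes
$$\mathbb E\int g\,d\sigma\le C+Lh^2+\frac12\,\mathbb E\int g\,d\sigma .$$
The expectation is finite, so (14) follows.

Since $\kappa^{d+1}\int g\,d\sigma$ is bounded by a power of $m$, Lemma A.1 and (14) also give $\mathbb E[\kappa^{d+1}\int g\,d\sigma]\le L$, uniformly in $x_0$. The lemma now follows from $|\tilde\xi|^2\le|\xi|^2*\chi_{1/m}$ and Fubini's theorem. ∎

### A.6. Proof of Lemma A.4

**Part (a).** Fix all points except $U_j$, and regard $F$ and $r_j$ as functions of $U_j$. Since $|\{r_j<t\}|\lesssim mt^d$ for $t\le1$, we have $\|r_j^{-1/2}\|^2_{L^{4d/3}}\lesssim h^{-1}$.

Let $1/p=1/2+3/(4d)$, so that $1<p<2$. The Sobolev embedding $W^{1,p}(\mathbb T^d)\subset W^{1/4,2}(\mathbb T^d)$ and Hölder's inequality give
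$$\sum_k|k|^{1/2}\Big(\int Fe_k\,dU_j\Big)^2\lesssim\|\nabla_jF\|_{L^p}^2\lesssim h^{-1}\int r_j|\nabla_jF|^2dU_j .$$
Integrate over the other points and sum over $j$.

**Part (b).** Let $\Psi$ be the part of $F$ with $0<\sum_j|k_j|\le K$. Since $\sum_j|k_j|^{1/2}\ge(\sum_j|k_j|)^{1/2}$,
$$\mathrm{Var}\,F\le K^{-1/2}\mathcal N(F)+\mathbb E\Psi^2 .$$

Write $\mathbb E_j$ and $\mathrm{Var}_j$ for the mean and variance in $U_j$ alone. Fix $k$ with $0<|k|\le K$, and put $\Psi_j=\mathbb E_j[\Psi e_k(U_j)]$. By symmetry, $g_k^2=\mathbb E\Psi_j^2$ does not depend on $j$. The function $e_k(U_j)\Psi_j$ is the part of $\Psi$ with $k_j=k$. Therefore
$$\mathbb E\Psi^2\le m\sum_{0<|k|\le K}g_k^2,\qquad mg_k^2=\sum_j\mathbb E\big[Fe_k(U_j)\Psi_j\big].\tag{16}$$

Integrating by parts and using $\mathcal Lw_k=e_k$, we obtain
$$mg_k^2=\mathbb E[\Psi_1D_{w_k}F]+\sum_j\mathbb E[F\Theta_j],$$
where
$$\Theta_j=e_k(U_j)(\Psi_j-\Psi_1)+(M\nabla w_k)(U_j)\cdot\nabla_j\Psi_1 .$$
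The function $\Theta_j$ is the divergence in $U_j$ of $(\Psi_1-\Psi_j)(M\nabla w_k)(U_j)$. Hence $\mathbb E_j\Theta_j=0$.

For $j\neq1$, the function $\Psi_j$ is obtained from $\Psi_1$ by replacing $U_j$ with $U_1$. Each multi-index in $\Psi_1$ has at most $K$ nonzero entries. Thus
$$\sum_j\mathbb E(\Psi_j-\Psi_1)^2=2\sum_j\mathbb E\,\mathrm{Var}_j\Psi_1\le2Kg_k^2,\qquad\sum_j\mathbb E|\nabla_j\Psi_1|^2\lesssim K^2g_k^2 .$$
It follows that $\sum_j\mathbb E\Theta_j^2\lesssim K^4g_k^2$.

We may replace $F$ by $F-\mathbb E_jF$ in $\mathbb E[F\Theta_j]$, and $\sum_j\mathbb E\,\mathrm{Var}_jF\le\mathcal N(F)$. The Cauchy–Schwarz inequality then gives
$$mg_k\le\big(\mathbb E(D_{w_k}F)^2\big)^{1/2}+CK^2\mathcal N(F)^{1/2}.$$
Inserting this in (16) proves the lemma. ∎

## Appendix B. Proof of Theorem 3.2

Write
$$\hat\phi_i=b_{\mu_0}+x_i+\varepsilon_i,\qquad x_i=\phi_i+b_i,\qquad b_i=b_{\mu_i}-b_{\mu_0}.$$
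The $\varepsilon_i$ are i.i.d. Given the measures, they are independent and centered, with covariances $C_{\mu_i}$. Theorem 3.1(iii) gives
$$\|b_i\|\le L\sqrt h\,s\lesssim m^{-\gamma}s,\qquad\|x_i-\bar x\|\lesssim s.\tag{17}$$
With $W=n^{-1}\sum_i(x_i-\bar x)\otimes\varepsilon_i$, we have
$$\hat\Sigma=\mathrm{Cov}_n(x)+W+W^*-\bar\varepsilon\otimes\bar\varepsilon+\frac1n\sum_i\varepsilon_i\otimes\varepsilon_i .$$

By (17), $\|\mathrm{Cov}_n(x)-\Sigma^n\|_{\rm op}\lesssim m^{-\gamma}s^2$. Conditioning on the measures and using Theorem 3.1(ii),
$$\mathbb E\|W\|_{\rm HS}^2\le Ls^2h^2/n,\qquad\mathbb E\|\bar\varepsilon\|^2\le Lh^2/n .$$

For the last term we use Rudelson's (1999) inequality. For i.i.d. bounded vectors $z_i$ in a Hilbert space, with $Q=\mathbb E\,z_1\otimes z_1$, it states that
$$\mathbb E\Big\|\frac1n\sum_iz_i\otimes z_i-Q\Big\|_{\rm op}\lesssim\sqrt{\vartheta\|Q\|_{\rm op}}+\vartheta,\qquad\vartheta=\frac{\log n}n\,\mathbb E\max_i\|z_i\|^2 .$$
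The factor is $\log n$ because, after symmetrization, one works in the span of the $z_i$.

For $z_i=\varepsilon_i$, Theorem 3.1(i) gives $\|Q-m^{-1}\mathbb E\Gamma_\mu\|_{\rm op}\lesssim m^{-1-\gamma}$, and so $\|Q\|_{\rm op}\lesssim1/m$. The $\varepsilon_i$ are bounded by a constant. By Lemma A.1, $\|\varepsilon_i\|\le Lh$ with probability at least $1-Cm^{-3}$. Hence
$$\vartheta\lesssim\frac{\log n}n\big(Lh^2+\min\{1,nm^{-3}\}\big)\lesssim\omega^2+m^{-3}\log m .$$
Collecting the terms proves the first bound.

The second follows from $\mathbb E\|\Sigma^n-\Sigma\|_{\rm HS}\lesssim\delta^2n^{-1/2}$. This is the usual variance bound for an average, since $\|\phi_i-\mathbb E\phi_i\|\lesssim\delta$. ∎

### B.1. Proof of Corollary 3.3

By optimality of $\hat P_{\le q}$,
$$\langle\Sigma,P_{\le q}-\hat P_{\le q}\rangle_{\rm HS}\le\langle\Sigma-\hat\Sigma,P_{\le q}-\hat P_{\le q}\rangle_{\rm HS}\le2q\|\hat\Sigma-\Sigma\|_{\rm op}.$$
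Apply Theorem 3.2 and $m^{-1/2}\omega\le m^{-1}+\omega^2$. ∎

### B.2. Proof of Corollary 3.5

Condition on the measures. The vectors $z=\varepsilon_i-\bar\varepsilon$ and $z'=\varepsilon'_k-\bar\varepsilon'$ are independent and centered. Their covariances have norm at most $C/m$ and trace at most $Lh^2$. Hence
$$\mathbb E\langle z,z'\rangle^2\le Lh^2/m,\qquad\mathbb E\langle x_i-\bar x,z'\rangle^2+\mathbb E\langle z,x_k-\bar x\rangle^2\lesssim s^2/m .$$
By (17), $|\langle x_i-\bar x,x_k-\bar x\rangle-G_{ik}|\lesssim m^{-\gamma}s^2$. Expanding $\hat G_{ik}$ and using $m^{-1/2}\le h$ gives the result. ∎

## Appendix C. Proof of Theorem 3.4

Here $\omega^2\le Lh^2/n$, and $h^2/n$ is of order $m^{-\beta-2/d}$.

**Part (i).** We have $m^{-1}+\omega^2=o(\delta^2)$. Theorem 3.2 gives $\delta^{-2}\hat\Sigma\to S$ in operator norm, and the eigengap implies convergence of the projectors.

The difference between the two projected vectors equals
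$$\hat P_{\le q}(b_i+\varepsilon_i-\bar b-\bar\varepsilon)+(\hat P_{\le q}-P_{\le q})(\phi_i-\bar\phi).$$
The mean square of the second term is $o_{\mathbb P}(\delta^2)$. That of the first is at most $q\|\mathrm{Cov}_n(b+\varepsilon)\|_{\rm op}$. By Appendix B, this is
$$O_{\mathbb P}(m^{-2\gamma}s^2+m^{-1}+\omega^2)=o_{\mathbb P}(\delta^2).$$

**Part (ii).** Now $s^2$ is smaller than $h^2/n$ by a positive power of $m$. By Theorem 3.1(ii) and Lemma A.1, the average $n^{-1}\sum_i\|\varepsilon_i\|^2$ has mean at least $h^2/L$ and variance at most $Lh^4/n$. Moreover,
$$(\mathrm{Tr}\,\hat\Sigma)^{1/2}\ge\Big(\frac1n\sum_i\|\varepsilon_i\|^2\Big)^{1/2}-\|\bar\varepsilon\|-Cs .$$
So $\mathrm{Tr}\,\hat\Sigma\ge h^2/L$ with probability tending to one.

Theorem 3.2 gives $\lambda_1(\hat\Sigma)=O_{\mathbb P}(Lh^2/n)$. Since $\hat\Sigma$ has rank at most $n$,
$$\lambda_q(\hat\Sigma)\ge\frac{\mathrm{Tr}\,\hat\Sigma-q\lambda_1(\hat\Sigma)}n\ge\frac{h^2}{Ln}$$
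with probability tending to one.

For a deterministic unit vector $\xi$, Theorem 3.1(i) and (17) give $\mathbb E\langle\hat\Sigma\xi,\xi\rangle\le\mathrm{Var}\langle\hat\phi_1,\xi\rangle\lesssim s^2$. As $\lambda_q(\hat\Sigma)\hat P_{\le q}\preceq\hat\Sigma$, we conclude that
$$\langle\hat P_{\le q},P_{\le q}\rangle_{\rm HS}\le\frac{\mathrm{Tr}(\hat\Sigma P_{\le q})}{\lambda_q(\hat\Sigma)}=O_{\mathbb P}\Big(\frac{Lns^2}{h^2}\Big)\to0 .$$

**Part (iii).** Here $ms^2$ is bounded and $m\omega^2\to0$. Theorem 3.2 gives
$$\mathbb E\|m\hat\Sigma-m\delta^2S-\mathbb E\Gamma_\mu\|_{\rm op}\to0 .$$
The matrices $M$ associated with $\mu$ and $\mu_0$ differ uniformly by $O(\delta)$. Subtracting the two equations (1) shows that their solutions differ by $O(\delta\|\xi\|)$ in $W^{1,2}$. Hence $\|\Gamma_\mu-\Gamma_{\mu_0}\|_{\rm op}\lesssim\delta\to0$. Finally, $m\delta^2$ equals $t$ when $\alpha=1$ and tends to zero when $\alpha>1$. ∎
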